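\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\RR{\mathbb{R}}
\def\P{\mathbb{P}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bC{\mathbf{C}}
\def\bD{\mathbf{D}} \def\bG{\mathbf{G}} \def\bI{\mathbf{I}}
\def\bN{\mathbf{N}} \def\bO{\mathbf{O}} \def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}} \def\bR{\mathbf{R}} \def\bS{\mathbf{S}}
\def\bT{\mathbf{T}} \def\bU{\mathbf{U}} \def\bV{\mathbf{V}}
\def\bW{\mathbf{W}} \def\bX{\mathbf{X}} \def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\hC{\hat{\mathbf{C}}}
\def\bTheta{\mathbf{\Theta}} \def\bSigma{\mathbf{\Sigma}}
\def\bDelta{\mathbf{\Delta}} \def\bOmega{\mathbf{\Omega}}
\def\cE{\mathcal{E}} \def\cG{\mathcal{G}}
\def\cR{\mathcal{R}} \def\cV{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
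\newtheorem{definition}{Definition}

\begin{document}
\title{Step Complexity of Kronecker Graphical Lasso Algorithms
Without Bounded Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kronecker graphical lasso (KGlasso) estimates a covariance
$\bA_0\otimes\bB_0$, with factors of dimensions $p$ and $f$, from $n$
Gaussian samples by updating one factor at a time. When the spectra of
the factors are bounded, two steps are known to suffice. We determine
what happens without that assumption, for $n\ge\max(2,p/f,f/p)$ and
error measured relative to the true covariance. Let $k_*$ be the first
$k$ at which $1+n+\dots+n^k$ reaches the dimension of the factor updated
at step $k$. For $k<k_*$ and covariances of condition number at most
$\kappa_0$, the worst-case relative condition number of the $k$th
iterate under the best penalty schedule is $\kappa_0^{1/(k+1)}$, up to a
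factor $\max(p,f,n)^{O(k)}$. For $k\ge k_*$ the dependence on $\kappa_0$
disappears. The lower bound holds for correlation matrices with
tridiagonal inverses, even if an oracle chooses the penalties. Splitting
or reweighting the sample does not lower $k_*$, although for $p=f$
setting one observation aside makes the exponent exponentially small in
$k$. Finally, for $n\ge C\max(p/f,f/p)\log\max(p,f,n)$, we give a
data-driven ridge scheme that attains the non-sparse minimax rate
$\sqrt{(p^2+f^2)/n}$ in relative Frobenius norm for all positive
definite factors. Its number of steps does not depend on the condition
number, and it is $(1+o(1))k_*+O(1)$ when $n$ exceeds the stated bound
by a diverging factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard model for matrix-valued data gives the $pf$ entries of each
observation a zero-mean Gaussian distribution with covariance
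\begin{equation}\label{model}
\bSigma_0=\bA_0\otimes\bB_0 ,
\end{equation}
where $\bA_0$ and $\bB_0$ are positive definite of dimensions $p$ and
$f$. The usual estimators alternate between the factors. The flip-flop
(FF) algorithm \cite{Dutilleul,Werner} uses its current estimate of one
factor to compress the data into an estimate of the other. The Kronecker
graphical lasso (KGlasso) \cite{AllenTib,THZ} follows each compression
with a graphical lasso (Glasso) step.

A recurring finding is that very few alternations are needed. Werner
{\it et al} \cite{Werner} proved that three FF steps are asymptotically
efficient in fixed dimension. Tsiligkaridis, Hero and Zhou \cite{THZ}
obtained high dimensional rates for FF and KGlasso after any fixed
number $k\ge2$ of steps, with penalties that may change from step to
step. Their KGlasso result asks only that $n$ grow faster than
$\max(p/f,f/p)\log\max(p,f,n)$. Zhou \cite{Gemini} and Lyu {\it et al}
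\cite{Lyu} gave further guarantees for noniterative and one-sweep
estimators. These high dimensional results restrict the spectra of the
factors. In \cite[Assumption 1]{THZ} the eigenvalues lie between two
absolute constants.

The statistical problem needs no such restriction. Franks {\it et al}
\cite{FORW} and He and Cheng \cite{HeCheng} proved optimal relative
error bounds for the maximum likelihood estimator that hold for all
positive definite factors. However, the accompanying guarantee for FF
depends on the condition number $\kappa(\bSigma_0)$. The bound in
\cite[Thm. 2.10]{FORW} is
$O(\max(p,f)(1+\log\kappa(\bSigma_0))+\log(1/\delta))$ steps for
accuracy $\delta$, and \cite{HeCheng} does not treat the iteration.
Condition-free iteration counts are known for the more special problems
of matrix and frame scaling \cite{LSW,DR}. This leaves the question of
whether the finite-step theory of \cite{THZ} can be freed of its
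spectral assumption by a good choice of penalties.

The main contribution of this paper is an exact answer in relative
error, for $n\ge\max(2,p/f,f/p)$. There is an explicit threshold
$k_*=\log\min(p,f)/\log n+O(1)$ with the following properties.
\begin{enumerate}
\item Before step $k_*$, the best penalty schedule reduces a condition
number $\kappa_0$ to $\kappa_0^{1/(k+1)}$ in $k$ steps, and in the worst
case no further, up to a factor $\max(p,f,n)^{O(k)}$. At step $k_*$ the
exponent drops to zero (Thm. \ref{thm:main}).
\item The threshold does not change if each step may select or reweight
the samples. The exponent does change. For $p=f$ and $2\le k<k_*$ it
lies between $n^{-k}/8$ and $2n^{1-k}$ (Thm. \ref{thm:split}).
\item Under the sample size condition of \cite{THZ}, a data-driven ridge
scheme attains the non-sparse minimax rate for every $\bSigma_0$ of the
form (\ref{model}) in $(1+o(1))k_*+O(1)$ steps (Thm. \ref{thm:rate}).
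\end{enumerate}
The third result replaces the step count of \cite{FORW} by one that is
logarithmic in the dimension and free of the condition number. By the
second, its leading constant cannot be improved within the class of
algorithms defined in Section \ref{sec:framework}. We know of no earlier
lower bound that covers all penalty schedules.

Several ideas in the proofs have precedents. The obstruction behind Thm.
\ref{thm:main} is a zero block common to all data matrices, an object
familiar from operator scaling \cite{GGOW}. The weight-independent
constants in Thm. \ref{thm:split} are in the spirit of Stewart's bound
for scaled projections \cite{Stewart}. Approximating a matrix through a
chain of decreasing ridges comes from spectral sparsification
\cite{LMP,KLMMS}, and our choice of ridge is that of Cohen {\it et al}
\cite{CMM}. We also use the classical nonexpansiveness of monotone
homogeneous maps in Hilbert's metric \cite{LN}.

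\subsection{Outline}
Section \ref{sec:notation} fixes notation and Section
\ref{sec:framework} defines the algorithms covered by the lower bounds.
Section \ref{sec:kglasso} gives the worst-case error of KGlasso. Section
\ref{sec:split} treats sample splitting. Section \ref{sec:rate} presents
the rate-optimal algorithm and discusses the scope of the results. The
proofs are in the appendices.

\section{Notation}\label{sec:notation}

Throughout, $p,f,n\ge2$, $M=\max(p,f,n)$ and $\tau=\max(p/f,f/p)$. We
always assume $n\ge\tau$. The observations are independent $p\times f$
matrices $\bZ_1,\dots,\bZ_n$ whose stacked rows have distribution
$N(\mathbf{0},\bA_0\otimes\bB_0)$. To treat both factors at once, set
\[
(d_j,\bC_j,\bZ_{t,j})=
\begin{cases}
(p,\bA_0,\bZ_t), & j \text{ even},\\
(f,\bB_0,\bZ_t^T), & j \text{ odd}.
\end{cases}
\]
Step $j$ of an algorithm produces an estimate $\hC_j$ of $\bC_j$. Define
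\begin{equation}\label{kstar}
r_j=1+n+\dots+n^j,\qquad k_*=\min\{j\ge1:\ r_j\ge d_j\}.
\end{equation}
Since $n^j\le r_j<2n^j$, we have $-1<k_*-\log\min(p,f)/\log n<2$.

We write $\preceq$ for the positive semidefinite (psd) order,
$\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms,
$|\cdot|_1$ and $|\cdot|_\infty$ for the entrywise norms, and $\|x\|$
for the Euclidean norm of a vector. The $i$th largest eigenvalue of
$\bT$ is $\sigma_i(\bT)$, and $\sigma_{j,i}=\sigma_i(\bC_j)$. The span
of the coordinate vectors $e_1,\dots,e_s$ is $E_s$, and $\bQ_s$ is the
orthogonal projector onto $E_s^\perp$. The letters $C,c$, with or
without numerical subscripts, denote positive absolute constants.

The condition number of $\bP\succ0$ is $\kappa(\bP)$. For $\bV\succ0$
put $\kappa(\bP,\bV)=\kappa(\bV^{-1/2}\bP\bV^{-1/2})$. This is the least
ratio $\beta/\alpha$ with $\alpha\bV\preceq\bP\preceq\beta\bV$, so its
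logarithm obeys the triangle inequality. The factors are identifiable
only up to scale, and we measure the error of step $j$ by
\[
K_j=\kappa(\hC_j,\bC_j).
\]
The output $\hat\bSigma_k$ after $k$ steps is the Kronecker product of
$\hC_{k-1}$ and $\hC_k$, with the even index first. With
$\bOmega_k=\bSigma_0^{-1/2}\hat\bSigma_k\bSigma_0^{-1/2}$, its relative
Frobenius error is
\[
\cE_k=\max\left(\|\bOmega_k-\bI\|_F,\ \|\bOmega_k^{-1}-\bI\|_F\right).
\]
For bounded spectra, $\cE_k$ is within a constant factor of the larger
of the covariance and precision errors studied in \cite{THZ}. In
general,
\begin{equation}\label{EK}
(1+\cE_k)^2\ge\kappa(\bOmega_k)=K_{k-1}K_k ,
\end{equation}
and this remains true after any rescaling of $\hat\bSigma_k$.

\section{Compression and Regularization Framework}\label{sec:framework}

Given weights $w_{t,j}\ge0$, the compression at step $j\ge1$ is
\begin{equation}\label{compress}
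\bT_j=\sum_{t=1}^n w_{t,j}\,\bZ_{t,j}\hC_{j-1}^{-1}\bZ_{t,j}^T .
\end{equation}
We say that step $j$ \emph{uses the batch} $\mathcal I$ if
$w_{t,j}=1/(|\mathcal I|d_{j-1})$ for $t\in\mathcal I$ and $w_{t,j}=0$
otherwise. The Glasso operator is
\[
\bG(\bT,\lambda)=\arg\min_{\bTheta\succ0}
\left\{\tr(\bTheta\bT)-\log\det\bTheta+\lambda|\bTheta|_1\right\}.
\]
KGlasso with schedule $\lambda_1,\lambda_2,\dots\ge0$ starts from
$\hC_0=\bI$, uses all samples at every step, and sets
$\hC_j=\bG(\bT_j,\lambda_j)^{-1}$. FF is the case $\lambda_j=0$. Our
lower bounds hold for a larger class.

\begin{definition}\label{def:scheme}
Let $\bT_0=\mathbf{0}$. A \emph{scheme} is a sequence of positive
definite matrices $\hC_0,\hC_1,\dots$ such that, for some weights
$w_{t,j}\ge0$ and penalties $\lambda_j\ge0$,
\[
\bT_j+\lambda_j\bI\succ0,\qquad
\kappa(\hC_j,\bT_j+\lambda_j\bI)\le M^2\qquad (j\ge0).
\]
It is \emph{unweighted} if $w_{1,j}=\dots=w_{n,j}>0$ for every $j$. All
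choices may depend on the data and on $\bSigma_0$.
\end{definition}

Ridge shrinkage, rescaling between steps and well-conditioned
initializers are allowed by this definition. The next lemma shows that
KGlasso is an unweighted scheme.

\begin{lemma}\label{lem:glasso}
Let $\bT$ be a $d\times d$ psd matrix, and let $\lambda\ge0$ satisfy
$\bT+\lambda\bI\succ0$. Then
\[
d^{-1}(\bT+\lambda\bI)\preceq\bG(\bT,\lambda)^{-1}
\preceq d\,(\bT+\lambda\bI).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:glasso}.
\end{IEEEproof}

\section{Worst-Case Error of KGlasso Iterations}\label{sec:kglasso}

\subsection{Exact Dependence on the Condition Number}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\kappa_0\ge1$.
\begin{enumerate}
\item If $k<k_*$, there are correlation matrices $\bA_0,\bB_0$ with
tridiagonal inverses and $\kappa(\bSigma_0)\le\kappa_0$ such that, with
probability at least $1-3/M$, every unweighted scheme satisfies
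\[
K_k\ge M^{-4k-42}\,\kappa_0^{1/(k+1)} .
\]
\item For all $\bA_0,\bB_0$ with $\kappa(\bSigma_0)\le\kappa_0$ there is
a nonrandom schedule for which, with probability at least $1-3/M$,
KGlasso satisfies
\[
K_k\le M^{28k}\,\kappa_0^{1/(k+1)} .
\]
\item For all positive definite $\bA_0,\bB_0$ there is a nonrandom
schedule for which, with probability at least $1-3/M$, KGlasso satisfies
$K_j\le M^{28j}$ for all $j\ge k_*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

For fixed $p,f,n$, the exponents of $\kappa_0$ at steps $1,2,\dots$ are
therefore exactly
\[
\tfrac12,\ \tfrac13,\ \dots,\ \tfrac1{k_*},\ 0,\ 0,\ \dots .
\]
The schedules in parts 2 and 3 depend on the eigenvalues of the factors.
Their purpose is to show that part 1 is sharp.

The factors in part 1 describe Gaussian Markov chains with unit
variances. They meet the sparsity hypothesis of \cite[Thm. 4]{THZ}, and
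their poor conditioning is not a matter of units. Fix $k\ge2$ and take
$p=f$, $\log p=o(n)$ and $2n^k\le p$. The sample size hypothesis of that
theorem then holds too. Yet with $\kappa_0=M^{(k+1)(4k+52)}$, part 1 and
(\ref{EK}) give $\cE_k\ge M^5-1$ for every schedule. Hence, in relative
error, bounded spectra cannot be relaxed to polynomially bounded
spectra.

\subsection{Fixed Penalties}

Block coordinate descent on a single penalized likelihood, as in
\cite[Algorithm 1]{THZ}, keeps one penalty for each factor. It does not
benefit from passing the threshold.

\begin{corollary}\label{cor:fixed}
Let $k_*\ge4$, and take the factors of Thm. \ref{thm:main}.1 for $k=3$.
With probability at least $1-3/M$, every run of KGlasso with
$\lambda_{j+2}=\lambda_j$ for all $j\ge1$, including FF, satisfies
\[
K_k\ge M^{-5k-44}\kappa_0^{1/4}\qquad\text{for all }k\ge2 .
\]
\end{corollary}
\begin{IEEEproof}
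See Appendix \ref{app:fixed}.
\end{IEEEproof}

\subsection{A Moderately Conditioned Example}

For ridge penalties, $k_*-O(1)$ steps are needed to make $K_k$ of
constant order even when $\kappa(\bSigma_0)=(p+1)(f+1)$.

\begin{proposition}\label{prop:equi}
Let both factors have diagonal entries $1$ and off-diagonal entries
$1/2$. With probability at least $1-Ce^{-cn}$, every unweighted scheme
with $\hC_j=\bT_j+\lambda_j\bI$ for all $j\ge0$ satisfies
$K_k\ge d_k/(8r_k)$ for all $k\ge1$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:equi}.
\end{IEEEproof}

\section{Sample Splitting and Reweighting}\label{sec:split}

The lower bounds above use the fact that consecutive steps see the same
data. Removing this feature improves the exponent greatly but does not
move the threshold.

\begin{theorem}\label{thm:split}
\begin{enumerate}
\item Let $0\le k<k_*$ and $\delta\in(0,1)$. There is
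$\eta=\eta(p,f,n,k,\delta)>0$ with the following property. For every
$\kappa_0>1$ there are diagonal factors with
$\kappa(\bSigma_0)=\kappa_0$ such that, with probability at least
$1-\delta$, every scheme satisfies
\[
K_k\ge\eta\,\kappa_0^{\vartheta},\qquad
\vartheta=\frac{\lfloor(d_k-1)/r_k\rfloor}{p+f-2}>0 .
\]
If $p=f$, then $\vartheta\ge n^{-k}/8$.
\item Let $p=f$, $k\ge2$ and $q=(n-1)n^{k-2}$. Modify KGlasso so that
step 1 uses the batch $\{1\}$ and step 2 uses the batch $\{2,\dots,n\}$.
For all factors with $\kappa(\bSigma_0)\le\kappa_0$ there is a nonrandom
schedule for which $K_k\le M^{28k}\kappa_0^{1/q}$ with probability at
least $1-4/M$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:split}.
\end{IEEEproof}

\begin{corollary}\label{cor:exact}
Fix $p,f,n$ and $k\ge1$. A scheme can be chosen for each $\bSigma_0$ of
the form (\ref{model}) so that $\cE_k$ is bounded in probability,
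uniformly in $\bSigma_0$, if and only if $k\ge k_*+1$.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:split}.
\end{IEEEproof}

\section{High Dimensional Rates Without Bounded Spectra}\label{sec:rate}

\subsection{Convergence Rate of Annealed Flip-Flop}

We now remove both the powers of $M$ and the knowledge of the true
eigenvalues. For a $d\times d$ psd matrix $\bT$ and an integer $s\ge1$,
define
\[
\mu_s(\bT)=\frac1s\sum_{i>s}\sigma_i(\bT),\qquad
\cR_s(\bT)=\bT+\mu_s(\bT)\bI .
\]
Thus $\cR_s(\bT)=\bT$ when $s\ge d$. Algorithm \ref{alg} multiplies $s$
by a constant fraction of $n$ at each step until the ridge vanishes, and
then takes some FF steps on fresh batches. The absolute constant $c_0$
is fixed in Appendix \ref{app:rate}.

\begin{algorithm}
\caption{Annealed Flip-Flop}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bZ_1,\dots,\bZ_n$
\STATE $\nu\leftarrow\lfloor c_0n\rfloor$, \quad
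$\omega\leftarrow n/(\tau\log M)$, \quad $\hC_0\leftarrow\bI$
\STATE $k_1\leftarrow\min\{j\ge1:\nu^j\ge d_j\}$, \quad
$k_2\leftarrow\lceil7k_1/\log\omega\rceil$, \quad
$k\leftarrow k_1+k_2+2$
\STATE For $j=1,\dots,k_1$, set $\hC_j\leftarrow\cR_{\nu^j}(\bT_j)$,
always using the same batch of size $\lfloor n/4\rfloor$
\STATE For the next $k_2$ steps, set $\hC_j\leftarrow\bT_j$, each time
using an unused batch of size $\lfloor n/(4k_2)\rfloor$
\STATE For the last two steps, set $\hC_j\leftarrow\bT_j$, each time
using an unused batch of size $\lfloor n/4\rfloor$
\STATE \textbf{Output:} $\hat\bSigma_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Suppose $\omega=n/(\tau\log M)$ exceeds a sufficiently large absolute
constant. Then Algorithm \ref{alg} takes
\[
k\le\left(1+\frac{C}{\log\omega}\right)k_*+C
\]
steps. For all positive definite $\bA_0,\bB_0$, with probability at
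least $1-Ce^{-cn}-Ce^{-c\max(p,f)}$,
\[
\|\bOmega_k-\bI\|_2\le C\sqrt{\frac{\tau}{n}},\qquad
\cE_k\le C\sqrt{\frac{p^2+f^2}{n}} .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:rate}.
\end{IEEEproof}

The Frobenius rate is minimax over unrestricted factors
\cite[Prop. 1]{HeCheng}. Compared with the finite-step FF bound
\cite[Thm. 3]{THZ}, it has no spectral assumption and no factor
$\sqrt{\log M}$. It also needs $n$ of order $\tau\log M$ instead of
$\max(p,f)\log M$. The price is a growing number of steps, and Corollary
\ref{cor:exact} shows that every scheme must pay it.

\subsection{Discussion}

The analysis in \cite{THZ} rests on the observation that one compression
multiplies the sample size by the dimension of the other factor. Without
bounded spectra, the multiplier is the number of directions in which
that factor has already been equalized, which may initially be one. A
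compression turns $s$ such directions into at most $ns$, and the penalty
can add one more. This is the recursion $r_j=nr_{j-1}+1$.

Reusing the data causes a second difficulty. If the variance in some
direction is badly underestimated, the next two compressions reproduce
the error up to a factor polynomial in $M$ (Lemma \ref{lem:reuse}). Only
a penalty can erase it quickly, and such a penalty also erases what was
learned about directions of much smaller variance. Thms.
\ref{thm:main}.1 and \ref{thm:split}.2 show that this effect changes the
exponent. So, outside the bounded spectrum setting, an iterate cannot be
treated as if it were independent of the data.

The lower bounds concern relative error, and they do not contradict the
theorems of \cite{THZ}. They make no claim about algorithms outside
Definition \ref{def:scheme}, such as Newton methods or shrinkage toward
an earlier iterate. The powers of $M$ have not been optimized, and the
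constant $\eta$ is not explicit. Thm. \ref{thm:rate} does not exploit
sparsity, and we do not claim the sparse rate of \cite{THZ} for it.

\section{Conclusion}

For $n\ge\max(2,p/f,f/p)$, a relative error guarantee that is uniform
over all Kronecker covariances takes exactly $k_*+1$ compression and
regularization steps. Before step $k_*$, optimally tuned KGlasso retains
the power $1/(k+1)$ of the condition number. With a logarithmic factor
more samples, a data-driven ridge scheme reaches the non-sparse minimax
rate in a number of steps of the optimal order. A varying penalty thus
has a use apart from sparsity, since it removes the condition number
from the iteration count.

\appendices

\section{Proof of Lemma \ref{lem:glasso}}\label{app:glasso}
\begin{IEEEproof}
Let $\bTheta=\bG(\bT,\lambda)$. The optimality conditions give
$\bTheta^{-1}=\bT+\lambda\bU$ for a symmetric $\bU$ with
$|\bU|_\infty\le1$ and $\tr(\bTheta\bU)=|\bTheta|_1$. Since
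$\|\bU\|_2\le d$, the upper bound follows. Moreover,
\[
\tr(\bTheta(\bT+\lambda\bI))\le\tr(\bTheta\bT)+\lambda|\bTheta|_1=d .
\]
Hence $\bTheta^{1/2}(\bT+\lambda\bI)\bTheta^{1/2}\preceq d\bI$, which is
the lower bound.
\end{IEEEproof}

\section{Whitening and Lemmas \ref{lem:reuse} and \ref{lem:complete}}
\label{app:white}

Write $\bC_j=\bO_j\bD_j\bO_j^T$, where $\bD_j=\diag(\sigma_{j,i})$ and
the orthogonal matrix $\bO_j$ depends only on the parity of $j$. Set
\[
\bW_j=\bD_j^{-1/2}\bO_j^T\hC_j\bO_j\bD_j^{-1/2},\qquad
\bN_{t,j}=\bD_j^{-1/2}\bO_j^T\bZ_{t,j}\bO_{j-1}\bD_{j-1}^{-1/2}.
\]
Then $K_j=\kappa(\bW_j)$ and $\bN_{t,j+1}=\bN_{t,j}^T$. For fixed $j$,
the entries of $\bN_{1,j},\dots,\bN_{n,j}$ are i.i.d. standard normal.
The matrices $\bT_j$ and $\lambda_j\bI$ become
\[
\bS_j=\sum_t w_{t,j}\bN_{t,j}\bW_{j-1}^{-1}\bN_{t,j}^T,\qquad
\bR_j=\lambda_j\bD_j^{-1},
\]
with $\bS_0=\mathbf{0}$.

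In the lower bounds we may rescale $\hC_j$, $\lambda_j$ and the weights
of step $j$, successively in $j$, without changing any $K_j$. In this
way we arrange that
\begin{equation}\label{normal}
\bS_j+\bR_j\preceq\bW_j\preceq M^2(\bS_j+\bR_j),
\end{equation}
and that all weights equal $1$ if the scheme is unweighted. We call such
a scheme \emph{normalized}. One freedom remains: for any $a>0$ we may
multiply $\bW_j,\bS_j,\bR_j$ by $a^{(-1)^j}$, simultaneously for all
$j$.

We repeatedly use the following form of the Cauchy--Schwarz inequality,
valid for $\bW\succ0$:
\begin{equation}\label{cs}
xx^T\preceq a\bW\quad\Longleftrightarrow\quad x^T\bW^{-1}x\le a .
\end{equation}

\begin{lemma}\label{lem:reuse}
In a normalized unweighted scheme, let $j\ge0$, $u\in\RR^{d_j}$ and
$x_t=\bN_{t,j}^Tu$. Then
\[
x_tx_t^T\preceq(u^T\bW_ju)\,\bW_{j+1}\quad\text{for each }t,\qquad
u^T\bS_{j+2}u\le n\,u^T\bW_ju .
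\]
\end{lemma}
\begin{IEEEproof}
Let $a=u^T\bW_ju$. By (\ref{cs}), $uu^T\preceq a\bW_j^{-1}$. Hence
$x_tx_t^T\preceq a\bS_{j+1}\preceq a\bW_{j+1}$. By (\ref{cs}) again,
$u^T\bS_{j+2}u=\sum_tx_t^T\bW_{j+1}^{-1}x_t\le na$.
\end{IEEEproof}

Call a list of vectors in $\RR^d$ \emph{$m$-regular} if the first $m$
coordinates of its first $m$ members form a matrix with least singular
value at least $M^{-4}$. Every list is $0$-regular.

\begin{lemma}\label{lem:complete}
If $(x_i)$ is $m$-regular and $\sum_i\|x_i\|^2\le M^4$, then
$\sum_ix_ix_i^T+\bQ_m\succeq M^{-13}\bI$. For $m\le d\le M$, a list of
at least $m$ independent standard Gaussian vectors in $\RR^d$ is
$m$-regular with probability at least $1-M^{-5/2}$.
\end{lemma}
\begin{IEEEproof}
Write $y=y_1+y_2$ with $y_2=\bQ_my$, and let $a^2=\sum_i(x_i^Ty)^2$.
Then $M^{-4}\|y_1\|\le a+M^2\|y_2\|$. Therefore
\[
\|y\|^2\le\left(M^4a+(M^6+1)\|y_2\|\right)^2\le M^{13}(a^2+\|y_2\|^2).
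\]
For the second claim, the least singular value of an $m\times m$ matrix
is at least $m^{-1/2}$ times the least distance from a row to the span
of the others. Here each distance is distributed as $|N(0,1)|$. The
failure probability is thus at most $m^{3/2}M^{-4}$.
\end{IEEEproof}

List the $nd_{j-1}\ge d_j$ vectors $\bN_{t,j}e_l$ in order of increasing
$l$, breaking ties by $t$. Let $\cG$ be the event that
$\sum_t\|\bN_{t,0}\|_F^2\le M^4$ and that, for both parities of $j$,
this list is $m$-regular for every $m\le d_j$. Markov's inequality and
Lemma \ref{lem:complete} give
\[
\P(\cG)\ge1-M^{-1}-2M^{-3/2}\ge1-3/M .
\]
On $\cG$, for all $j$ and $u\in\RR^{d_j}$,
\begin{equation}\label{frame}
M^{-8}\|u\|^2\le\sum_t\|\bN_{t,j}^Tu\|^2\le M^4\|u\|^2 .
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The lower bound needs one spectral gap for each step.

\begin{lemma}\label{lem:gap}
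Let $1\le k<k_*$ and $g>0$. Suppose
$\sigma_{j,r_j}\ge g\,\sigma_{j,r_j+1}$ for $0\le j\le k$. On $\cG$,
every unweighted scheme satisfies $K_k\ge gM^{-4k-32}$.
\end{lemma}
\begin{IEEEproof}
Normalize the scheme, and use the remaining freedom to make the extreme
eigenvalues of $\bW_k$ equal to $K_k^{1/2}$ and $K_k^{-1/2}$. Put
$h=\sqrt g$. Call an index $j\le k$ \emph{light} if
$\lambda_j/\sigma_{j,r_j}\le1/h$, and \emph{heavy} otherwise. At a light
index, $u^T\bR_ju\le1/h$ for all unit $u\in E_{r_j}$. At a heavy index,
the gap gives
\begin{equation}\label{heavy}
\bW_j\succeq\bR_j\succeq h\bQ_{r_j}.
\end{equation}
If $k$ is heavy, then $K_k^{1/2}\ge h$ because $r_k<d_k$, and we are
done. Otherwise let $i\le k$ be the least index such that
$i,i+1,\dots,k$ are all light.

There is a unit vector $u\in E_{r_i}$ with $u^T\bS_iu\le M^4/h$. If
$i=0$, take $u=e_1$. If $i\ge1$, then $i-1$ is heavy. Since
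$r_i>nr_{i-1}$, we can choose $u$ so that
$\bN_{t,i}^Tu\perp E_{r_{i-1}}$ for all $t$. By (\ref{heavy}) and
(\ref{cs}), $x^T\bW_{i-1}^{-1}x\le\|x\|^2/h$ for $x\perp E_{r_{i-1}}$.
The claim then follows from (\ref{frame}).

For $j=i,i+2,\dots$ up to $k$, set $a_j=u^T\bW_ju$. These indices are
light and $u\in E_{r_j}$. By (\ref{normal}) and Lemma \ref{lem:reuse},
\[
a_i\le M^2(M^4+1)/h\le M^7/h,\qquad a_{j+2}\le M^2(na_j+1/h).
\]
Induction gives $a_j\le M^{7+2(j-i)}/h\le M^{2k+7}/h$.

If $k-i$ is even, then $K_k^{-1/2}\le a_k$, which is enough. If $k-i$ is
odd, (\ref{frame}) provides $t$ with $\|\bN_{t,k-1}^Tu\|^2\ge M^{-9}$.
The first inequality of Lemma \ref{lem:reuse} then gives
\[
K_k^{1/2}=\|\bW_k\|_2\ge M^{-9}/a_{k-1}\ge hM^{-2k-16}.
\]
\end{IEEEproof}

For the upper bounds we do not normalize. Fix $H\ge1$. Given a subspace
$E$ and numbers $\alpha>0$ and $L\ge1$, call $\bW$
\emph{$(E,\alpha,L)$-flat} if
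\[
\bW\succeq(\alpha/L)\bI,\qquad
u^T\bW u\le LH\alpha\|u\|^2\quad\text{for all }u\in E.
\]
If $E$ is the whole space, then $\kappa(\bW)\le L^2H$.

\begin{lemma}\label{lem:flat}
Let $\bW_{j-1}$ be $(E,\alpha,L)$-flat, and let $v_1,\dots,v_s\in E$ be
orthonormal. Let step $j$ be a Glasso step that uses a batch
$\mathcal I$, with common weight $w$. Set
\[
m=\min(|\mathcal I|s+1,d_j),\quad \alpha'=\frac{w}{H\alpha},\quad
\lambda_j=\alpha'\sigma_{j,m},\quad
s'=\max\{i:\sigma_{j,i}\ge\sigma_{j,m}/H\}.
\]
If $\cG$ holds and the vectors $\bN_{t,j}v_l$, for $t\in\mathcal I$ and
$l\le s$, form an $(m-1)$-regular list, then $\bW_j$ is
$(E_{s'},\alpha',M^{14}L)$-flat.
\end{lemma}
\begin{IEEEproof}
Let $u$ be the projection of a vector $x$ onto $E$. Then
$\|u\|^4=(x^Tu)^2\le(x^T\bW_{j-1}^{-1}x)\,LH\alpha\|u\|^2$. Hence
$\bW_{j-1}^{-1}\succeq(LH\alpha)^{-1}\sum_lv_lv_l^T$. Also
$\bR_j\succeq\alpha'\bQ_{m-1}$. Lemma \ref{lem:complete} gives
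\[
\bS_j+\bR_j\succeq\frac{\alpha'}{M^{13}L}\,\bI .
\]
In the other direction, (\ref{frame}) gives
$\|\bS_j\|_2\le wM^4L/\alpha=M^4LH\alpha'$, and
$u^T\bR_ju\le H\alpha'\|u\|^2$ on $E_{s'}$. By Lemma \ref{lem:glasso},
passing to $\bW_j$ costs at most a factor $M$ in each bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
1) If $\kappa_0<M^{10}$, the claimed bound is less than $1$ and identity
factors will do. Otherwise put $\gamma=(\kappa_0/M^{10})^{1/(k+1)}\ge1$.
Let $\bDelta=\diag(\delta_1,\dots,\delta_p)$, where $\delta_1=1$,
$\delta_{i+1}=\delta_i/\gamma$ if $i=r_j$ for an even $j\le k$, and
$\delta_{i+1}=\delta_i$ otherwise. Let $\bU$ be the lower triangular
matrix of ones, and let $\bA_0$ be the correlation matrix of
$\bU\bDelta\bU^T$. Its inverse is tridiagonal because $\bU^{-1}$ is
bidiagonal.

The diagonal entries of $\bU\bDelta\bU^T$ lie in $[1,p]$. Thus
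$\bA_0=\bV\bDelta\bV^T$ with $\|\bV\|_2\le p$ and
$\|\bV^{-1}\|_2\le2\sqrt p$. The Courant--Fischer formula gives
\[
\delta_i/(4p)\le\sigma_i(\bA_0)\le p^2\delta_i .
\]
Construct $\bB_0$ in the same way from the odd $j\le k$. Since
$4p^3,4f^3\le M^5$, we have
$\kappa(\bSigma_0)\le M^{10}\gamma^{k+1}=\kappa_0$. The hypothesis of
Lemma \ref{lem:gap} holds with
$g=M^{-5}\gamma\ge M^{-10}\kappa_0^{1/(k+1)}$, and part 1 follows.

2) For a given $H$, define
\[
m_0=1,\qquad s_j=\max\{i:\sigma_{j,i}\ge\sigma_{j,m_j}/H\},\qquad
m_{j+1}=\min(ns_j+1,d_{j+1}).
\]
The matrix $\bW_0=\bD_0^{-1}$ is $(E_{s_0},1/\sigma_{0,1},1)$-flat. On
$\cG$, Lemma \ref{lem:flat} applies at every step with $v_l=e_l$. It
produces a nonrandom schedule for which $\bW_j$ is
$(E_{s_j},\alpha_j,M^{14j})$-flat for some $\alpha_j$. Consequently,
\begin{equation}\label{full}
s_j=d_j\quad\Longrightarrow\quad K_j\le M^{28j}H .
\end{equation}
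Because $n\ge\tau$, $s_j=d_j$ also implies $s_{j+1}=d_{j+1}$.

Take $H=\kappa_0^{1/(k+1)}$ and suppose that $s_k<d_k$. Then $s_j<d_j$
and $\sigma_{j,m_j}/\sigma_{j,s_j+1}>H$ for all $j\le k$. Moreover
$m_{j+2}\ge s_j+1$ for $j\le k-2$. So the ratios with even $j$ have
product at most $\kappa(\bA_0)$, and those with odd $j$ have product at
most $\kappa(\bB_0)$. This gives $\kappa(\bSigma_0)>H^{k+1}=\kappa_0$, a
contradiction. Hence $s_k=d_k$, and (\ref{full}) applies.

3) Take $H=1$ in the same construction. By induction,
$s_j\ge\min(r_j,d_j)$. Thus $s_j=d_j$ for all $j\ge k_*$, and
(\ref{full}) applies again.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:fixed}}\label{app:fixed}
\begin{IEEEproof}
We may assume $\kappa_0\ge M^{10}$, and we work with the original
iterates. Let $j\ge1$ and $x_t=\bZ_{t,j+1}u$. As in Lemma
\ref{lem:reuse}, (\ref{cs}) and Lemma \ref{lem:glasso} give
\[
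x_tx_t^T\preceq nd_j(u^T\hC_ju)\bT_{j+1}
\preceq nd_jd_{j+1}(u^T\hC_ju)\hC_{j+1}.
\]
Hence $\bT_{j+2}\preceq nd_j\hC_j$. Also
$\lambda_{j+2}\bI=\lambda_j\bI\preceq M\hC_j$. By Lemma
\ref{lem:glasso}, $\hC_{j+2}\preceq M^4\hC_j$.

For $j\ge2$, this inequality at index $j-1$ gives
$\bT_{j+2}\succeq M^{-4}\bT_j$. Therefore
\[
\hC_{j+2}\succeq M^{-5}(\bT_j+\lambda_j\bI)\succeq M^{-6}\hC_j .
\]
It follows that $K_{j+2}\ge M^{-10}K_j$ for $j\ge2$. On $\cG$, Lemma
\ref{lem:gap} applies to the chosen factors with both $k=2$ and $k=3$,
and it gives $\min(K_2,K_3)\ge M^{-54}\kappa_0^{1/4}$. Thus
$K_k\ge M^{-5(k-2)-54}\kappa_0^{1/4}$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:equi}}\label{app:equi}
\begin{IEEEproof}
Normalize so that the weights are $1$ and $\bW_j=\bS_j+\bR_j$. Let
$x_{t,j}=\bN_{t,j}e_1$. Since $\tr(\bD_j)<2\sigma_{j,1}$, Bernstein's
inequality shows that, with probability at least $1-Ce^{-cn}$ and for
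both parities of $j$,
\[
\sum_tx_{t,j}^T\bD_jx_{t,j}\le4n\sigma_{j,1},\qquad
\sum_t\|x_{t,j}\|^2\ge nd_j/2 .
\]
We have $[\bS_{j+1}]_{1,1}=\sum_tx_{t,j}^T\bW_j^{-1}x_{t,j}$ and
$\lambda_j\bW_j^{-1}\preceq\bD_j$. Hence
$[\bR_j]_{1,1}[\bS_{j+1}]_{1,1}\le4n$.

Set $b_j=[\bW_j]_{1,1}[\bS_{j+1}]_{1,1}$. Then $b_0\le4n$, and Lemma
\ref{lem:reuse} gives, for $j\ge1$,
\[
b_j\le[\bS_j]_{1,1}[\bS_{j+1}]_{1,1}+4n\le nb_{j-1}+4n .
\]
So $b_k\le4nr_k$. On the other hand,
$b_k\ge K_k^{-1}\sum_t\|x_{t,k}\|^2\ge nd_k/(2K_k)$.
\end{IEEEproof}

\section{Proofs of Theorem \ref{thm:split} and Corollary \ref{cor:exact}}
\label{app:split}

\begin{IEEEproof}[Proof of Theorem \ref{thm:split}]
1) Let $g=\kappa_0^{1/(p+f-2)}$, and take diagonal factors with
$\sigma_{j,i}=g^{-i}$. Fix the values of the $\bN_{t,0}$. Write
$\bP\approx\bV$ if $\Gamma^{-1}\bV\preceq\bP\preceq\Gamma\bV$ for a
finite $\Gamma$ that depends only on these values and on the step
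number, and not on $g$ or the scheme. Call an interval
$[x,y]\subset(0,\infty)$ \emph{short} if $y<gx$.

We claim that there are finite sets $\cV_j\subset\RR^{d_j}$, depending
only on the $\bN_{t,0}$, such that every normalized scheme satisfies
\begin{equation}\label{basis}
\bW_j\approx\sum_{i=1}^{d_j}a_iv_iv_i^T
\end{equation}
for some basis $(v_i)$ drawn from $\cV_j$ and some $a_i>0$, with at most
$r_j$ of the $a_i$ in any short interval.

For $j=0$, take $v_i=e_i$ and $a_i=\lambda_0g^i$. Suppose the claim
holds at $j-1$, and let $(v_i^*)$ be the dual basis. Then
$\bW_{j-1}^{-1}\approx\sum_ia_i^{-1}v_i^*v_i^{*T}$, so
\begin{equation}\label{longsum}
\bW_j\approx\sum_{t,i}\frac{w_{t,j}}{a_i}
(\bN_{t,j}v_i^*)(\bN_{t,j}v_i^*)^T+\sum_i\lambda_jg^ie_ie_i^T .
\end{equation}
Only finitely many bases can be drawn from $\cV_{j-1}$. The vectors in
(\ref{longsum}) therefore belong to a finite set $\cV_j$ that depends
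only on the $\bN_{t,0}$. Delete the terms with zero coefficient.
Inversion and scaling preserve short intervals, so a short interval
contains at most $nr_{j-1}+1=r_j$ of the remaining coefficients.

Scan the terms in order of decreasing coefficient, and keep a term when
its vector is outside the span of those already kept. The kept vectors
$y_i$ form a basis, because the sum is positive definite. A discarded
vector is a combination $y=\sum_i\xi_iy_i$ of kept vectors whose
coefficients are at least as large as its own, and
\[
yy^T\preceq\|\xi\|^2\sum_{i:\,\xi_i\ne0}y_iy_i^T .
\]
Here $\|\xi\|$ is bounded by a maximum over the finitely many choices of
a vector and a basis in $\cV_j$. The whole sum is thus $\approx$ the sum
of the kept terms, which proves the claim.

At $j=k$, order the coefficients in (\ref{basis}) increasingly. Then
$a_{i+r_k}\ge ga_i$. The finitely many possible bases have bounded
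condition numbers, so
\[
K_k\ge\Gamma^{-1}g^{\lfloor(d_k-1)/r_k\rfloor}
=\Gamma^{-1}\kappa_0^{\vartheta}.
\]
The number $\Gamma$ constructed in this way is a finite measurable
function of the $\bN_{t,0}$, whose distribution does not depend on
$\kappa_0$. Choose $\eta$ with $\P(\Gamma>1/\eta)\le\delta$. When $p=f$,
the inequality $\lfloor x\rfloor\ge x/2$ for $x\ge1$ gives
$\vartheta\ge1/(4r_k)\ge n^{-k}/8$.

2) Let $H=\kappa_0^{1/q}$ and $b=\lceil p/q\rceil$, so that
$q(b-1)\le p-1$. The $q$ ratios
$\sigma_{0,1+(i-1)(b-1)}/\sigma_{0,1+i(b-1)}$, $1\le i\le q$, have
product at most $\kappa_0$. Hence there is an integer $a\ge0$ such that
$m=a+b\le p$ and $\sigma_{0,a+1}\le H\sigma_{0,m}$.

Let $x_l=\bN_{1,1}e_l$, so that
$\bS_1=p^{-1}\sum_l\sigma_{0,l}x_lx_l^T$. Set $\alpha=\sigma_{0,m}/p$
and $\lambda_1=\alpha\sigma_{1,m}$. Suppose that $\cG$ holds and that
$(x_l)$ is $(m-1)$-regular. Then
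\[
\bS_1+\bR_1\succeq\alpha\Big(\sum_{l<m}x_lx_l^T+\bQ_{m-1}\Big)
\succeq\alpha M^{-13}\bI .
\]
The subspace $E=\{u\in E_m:u\perp x_1,\dots,x_a\}$ has dimension at
least $b$. For unit $u\in E$ we have $u^T\bS_1u\le M^4H\alpha$ and
$u^T\bR_1u\le\alpha$. By Lemma \ref{lem:glasso}, $\bW_1$ is
$(E,\alpha,M^{14})$-flat.

Choose orthonormal $v_1,\dots,v_b\in E$ as functions of the first
observation alone. Conditionally on that observation, the vectors
$\bN_{t,2}v_l$ with $t\ge2$ are independent standard Gaussian. So the
regularity needed in Lemma \ref{lem:flat} at step 2 fails with
probability at most $M^{-5/2}$. That lemma makes $\bW_2$ flat on a
nonrandom coordinate subspace of dimension at least $\min((n-1)b,p)$.

From step 3 on, apply Lemma \ref{lem:flat} on $\cG$ with all samples. At
step $k$ the dimension is at least $\min(qb,p)=p$, so
$K_k\le M^{28k}H$. The total failure probability is at most
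$3/M+2M^{-5/2}\le4/M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:exact}]
If $k\le k_*$, apply Thm. \ref{thm:split}.1 to $K_{k-1}$, let
$\kappa_0\to\infty$, and use (\ref{EK}).

If $k\ge k_*+1$, use the schedule of Thm. \ref{thm:main}.3. On $\cG$,
for $j\in\{k-1,k\}$, the eigenvalues of $\bW_j$ are within a factor
$M^{14j}$ of $\alpha_j$. Also $\alpha_{k-1}\alpha_k=1/(nd_{k-1})$. The
eigenvalues of $\bOmega_k$ therefore lie in $[M^{-28k-2},M^{28k}]$. The
proof of these bounds is valid with $M$ replaced by any larger number,
and the schedule does not change. The failure probability $3/M$ can thus
be made arbitrarily small, uniformly in $\bSigma_0$.
\end{IEEEproof}

\section{Lemmas \ref{lem:conc} and \ref{lem:ridge}}\label{app:conc}

In this appendix $\bN_1,\dots,\bN_m$ are independent $d\times d'$
standard Gaussian matrices, and $\bX\succ0$ is nonrandom. Put
\[
\rho=\frac{\tr\bX}{\|\bX\|_2},\qquad
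\bar\bS=\frac{1}{m\,\tr\bX}\sum_{t=1}^m\bN_t\bX\bN_t^T .
\]
Diagonalizing $\bX$ shows that $\bar\bS=\sum_l\pi_lg_lg_l^T$, where the
$g_l$ are independent standard Gaussian vectors, $\sum_l\pi_l=1$ and
$0\le\pi_l\le1/(m\rho)$.

\begin{lemma}\label{lem:conc}
Let $\mathbf{0}\preceq\bY\preceq\bI$ be nonrandom, let $x\ge1$, and let
$\theta\ge(\tr\bY+x)/(m\rho)$. With probability at least $1-e^{-x}$,
\[
\|\bY^{1/2}(\bar\bS-\bI)\bY^{1/2}\|_2\le C_1(\sqrt\theta+\theta).
\]
\end{lemma}
\begin{IEEEproof}
We use the following theorem of Koltchinskii and Lounici \cite{KL}. Let
$\hat\bY$ be the sample covariance of $N$ independent
$N(\mathbf{0},\bY)$ vectors. For $y\ge1$, with probability at least
$1-e^{-y}$,
\[
\|\hat\bY-\bY\|_2\le C\|\bY\|_2(\sqrt z+z),\qquad
z=\frac{\tr\bY/\|\bY\|_2+y}{N}.
\]
Take $N=\lfloor m\rho\rfloor\ge m\rho/2$. Integrating the tail bound and
using $\|\bY\|_2\le1$ shows that the $L^x$ norm of $\|\hat\bY-\bY\|_2$
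is at most $C(\sqrt\theta+\theta)$.

The polytope $\{\pi:0\le\pi_l\le1/N,\ \sum_l\pi_l=1\}$ has as its
vertices the uniform distributions on $N$ indices. So
$\bY^{1/2}(\bar\bS-\bI)\bY^{1/2}$ is a convex combination of matrices
distributed as $\hat\bY-\bY$. By Minkowski's inequality it obeys the
same $L^x$ bound. Markov's inequality for the $x$th moment finishes the
proof.
\end{IEEEproof}

\begin{lemma}\label{lem:ridge}
Let $\bD=\diag(\sigma_1,\dots,\sigma_d)$ with
$\sigma_1\ge\dots\ge\sigma_d>0$. For an integer $s\ge1$, put
$\mu=\mu_s(\bD)$ and $\bY=\bD(\bD+\mu\bI)^{-1}$.
\begin{enumerate}
\item $\tr\bY\le2s$. If $s<d$, then $\tr\bY\ge s/2$.
\item There is $c_1>0$ such that, if $s\le c_1m\rho$, then with
probability at least $1-5e^{-c_1m\rho}$ the matrix
$\bT=\bD^{1/2}\bar\bS\bD^{1/2}$ satisfies $\cR_s(\bT)\succ0$ and
$\kappa(\cR_s(\bT),\cR_s(\bD))\le25$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
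1) The case $s\ge d$ is clear, so let $s<d$. The first $s$ entries of
$\bY$ sum to at most $s$, and the others sum to at most
$\sum_{i>s}\sigma_i/\mu=s$. If $\sigma_s\ge\mu$, the first $s$ entries
are each at least $1/2$. Otherwise the others sum to at least
$\sum_{i>s}\sigma_i/(2\mu)=s/2$.

2) Let $\epsilon=1/100$. Apply Lemma \ref{lem:conc} with $x=c_1m\rho$
and $\theta=3c_1$. For $c_1$ small enough it gives
\begin{equation}\label{sandwich}
-\epsilon(\bD+\mu\bI)\preceq\bT-\bD\preceq\epsilon(\bD+\mu\bI).
\end{equation}
This settles the case $s\ge d$, so let $s<d$. For $l\in\{s,2s\}$ with
$l<d$, the ratio $\tr(\bQ_l\bT)/\tr(\bQ_l\bD)$ is an average of
independent $\chi_1^2$ variables with weights at most $1/(m\rho)$. By
Bernstein's inequality, and decreasing $c_1$ if necessary, these ratios
lie in $[1/2,2]$ except with probability $4e^{-c_1m\rho}$.

Ky Fan's inequality now gives $s\mu_s(\bT)\le\tr(\bQ_s\bT)\le2s\mu$. For
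a lower bound, let $y=\sum_{s<i\le\min(2s,d)}\sigma_i$. If
$y\ge s\mu/8$, then (\ref{sandwich}) gives
\[
s\mu_s(\bT)\ge(1-\epsilon)y-\epsilon s\mu\ge s\mu/10 .
\]
Otherwise $d>2s$ and $\sigma_{2s+1}\le y/s<\mu/8$. Let $\bT'$ be the
principal submatrix of $\bT$ on the indices above $2s$. Interlacing and
(\ref{sandwich}) give
\[
s\mu_s(\bT)\ge\tr\bT'-s\|\bT'\|_2
\ge s\mu\left(\frac7{16}-\frac{1+\epsilon}{8}-\epsilon\right)
\ge s\mu/10 .
\]
Thus $\mu/10\le\mu_s(\bT)\le2\mu$. Together with (\ref{sandwich}), this
yields $0.09\,\cR_s(\bD)\preceq\cR_s(\bT)\preceq2.01\,\cR_s(\bD)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{IEEEproof}
Take $c_0=c_1/16$. For large $\omega$ we have $n\ge\omega$, $\nu\ge2$
and
\[
k_2\le k_1\le\frac{\log\min(p,f)}{\log\nu}+2\le5\log M .
\]
The bound on $k$ follows from $k\le(1+7/\log\omega)k_1+3$, from
$\log n/\log\nu\le1+C/\log\omega$, and from the estimate of $k_*$ after
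(\ref{kstar}). We treat the three phases in turn.

\emph{Ridge steps.} Define the nonrandom matrices $\bar\bC_0=\bI$ and
$\bar\bC_j=\cR_{\nu^j}(\bC_j)$ for $1\le j\le k_1$. Let $\Psi_j$ be the
map that takes $\hC_{j-1}$ to $\hC_j$. The map $\cR_s$ preserves the psd
order, is homogeneous of degree one, and commutes with orthogonal
conjugation. So for every value of the data, $\Psi_j$ reverses the order
and is homogeneous of degree $-1$. If $\Psi_j(\bar\bC_{j-1})\succ0$, it
follows that $\hC_j\succ0$ and
\begin{equation}\label{chain}
\kappa(\hC_j,\bar\bC_j)\le\kappa(\hC_{j-1},\bar\bC_{j-1})\,
\kappa(\Psi_j(\bar\bC_{j-1}),\bar\bC_j).
\end{equation}

The last factor evaluates $\Psi_j$ at a nonrandom matrix, so Lemma
\ref{lem:ridge} applies although the batch is reused. Take $\bX$ to be
the inverse of the whitened $\bar\bC_{j-1}$. Then $\rho\ge\nu^{j-1}/2$.
This is trivial for $j=1$. For $j\ge2$ it is Lemma \ref{lem:ridge}.1,
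because $\nu^{j-1}<d_{j-1}$. With $m=\lfloor n/4\rfloor\ge n/8$ we get
$c_1m\rho\ge\nu^j$. The last factor in (\ref{chain}) is therefore at
most $25$, except with probability $5e^{-\nu^j}$. Since
$\bar\bC_{k_1}=\bC_{k_1}$, we conclude that $K_{k_1}\le25^{k_1}$ with
probability at least $1-Ce^{-cn}$.

\emph{Small fresh batches.} Consider a step $j>k_1$ with batch size $m$,
and condition on the earlier batches. Let $\bX=\bW_{j-1}^{-1}$, let $a$
be its least eigenvalue, and let $\bar x_j=\tr\bX/d_{j-1}$. Then
$\bW_j=\bar x_j\bar\bS$ and $\rho=d_{j-1}\bar x_j/(aK_{j-1})$. Apply
Lemma \ref{lem:conc} with $\bY=\bI$ and $x=\max(p,f)$. Except with
probability $e^{-x}$,
\begin{equation}\label{fresh}
\|\bW_j/\bar x_j-\bI\|_2\le C_1(\sqrt\theta+\theta),\qquad
\theta=\frac{2\tau aK_{j-1}}{m\bar x_j}.
\end{equation}
Define $\theta_0$ by $C_1(\sqrt{\theta_0}+\theta_0)=1/2$. Here
$m\ge n/(8k_2)\ge\omega\tau/40$, so $2\tau/m\le\theta_0$ for large
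$\omega$. The same lemma with $\bI$ in place of $\bX$, together with
$\bX\succeq a\bI$, gives $\bW_j\succeq(a/2)\bI$ except with probability
$e^{-x}$.

If $\theta\le\theta_0$, then (\ref{fresh}) gives $K_j\le3$. Otherwise it
gives $\|\bW_j\|_2\le C\bar x_j\theta$, and so
$K_j\le4C\tau K_{j-1}/m$. For large $\omega$, in both cases,
\[
K_j\le\max(3,\ \omega^{-1/2}K_{j-1}).
\]
Since $\omega^{k_2/2}\ge e^{7k_1/2}\ge25^{k_1}$, we obtain
$K_{k_1+k_2}\le3$.

\emph{Last two steps.} Now $m\ge n/8$ and $a\le\bar x_j$. If
$K_{j-1}\le3$, then $\theta\le48\tau/n$ in (\ref{fresh}). Hence
\[
\|\bW_j/\bar x_j-\bI\|_2\le\epsilon:=C\sqrt{\tau/n}\le1/4 ,
\]
and in particular $K_j\le3$. This applies first to $j=k-1$ and then to
$j=k$. By the definition of $\bar x_k$,
\[
(1+\epsilon)^{-1}\le\bar x_{k-1}\bar x_k\le(1-\epsilon)^{-1}.
\]
The eigenvalues of $\bOmega_k$ are those of $\bW_{k-1}\otimes\bW_k$.
They lie between $(1-\epsilon)^2/(1+\epsilon)$ and
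$(1+\epsilon)^2/(1-\epsilon)$, so they and their reciprocals are within
$C\epsilon$ of $1$. This proves the spectral bound, and
\[
\cE_k\le C\sqrt{pf\tau/n}=C\max(p,f)/\sqrt n .
\]
The last two phases fail with probability at most
$(2k_2+2)e^{-\max(p,f)}\le Ce^{-c\max(p,f)}$.
\end{IEEEproof}

\end{document}
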